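# SkIP: Provenance of Optimal Size for Updating Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provenance cached during training allows a regression model to be updated after a deletion without another pass over the data. The price is memory. We determine how much memory is needed for L2-regularized binary logistic regression, as a function of the sample size $n$, the dimension $d$, the number $k$ of deleted samples, the regularization rate $\lambda$ and the error $\varepsilon$, when these parameters are polynomially related.

The answer has three phases. When $k$ is small compared with $\lambda n$, the optimal size is an explicit staircase that grows at most linearly in $1/\varepsilon$. Once $k$ passes $\lambda n$, quadratic growth appears. Once $k$ passes $\lambda n\log n$, low dimension stops reducing the number of vectors that must be kept. Our upper and lower bounds match up to polylogarithmic factors in the outer phases and up to $n^{o(1)}$ in the middle one. The upper bounds are attained by a scheme, SkIP, whose update time is nearly linear in the size of the provenance and of the request.

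**Keywords:** data provenance, deletion propagation, logistic regression, space complexity

## 1 Introduction

A trained model is a materialized view of its training set. We ask how much auxiliary data is needed to maintain this view under deletions when the surviving samples are not read again.

The question arises in *data cleaning*, where bad samples are found after training, and in *interpretability*, where many subsets are removed in turn. For these uses, Wu, Tannen and Davidson [1] introduced PrIU. It linearizes the logistic update rule, caches a low-rank matrix for each iteration, and subtracts the contributions of deleted samples.

PrIU can be much faster than retraining, but it has two costs. Its error bound contains a term of order $(k/n)^2$ that extra memory does not remove. Its cache also grows with the numbers of features and iterations: on CIFAR-10 it used 26.59 GB, against 0.79 GB for retraining. Reducing this footprint is left open in [1].

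**Connection to provenance.** In the semiring framework [2], a deletion sets some tokens of an annotated expression to zero. We allow *any* bit string to take the place of that expression. Our lower bounds therefore apply to every representation of provenance.

Put $\rho=k/(\lambda n)$ and $d_\lambda=\min\{d,1/\lambda\}$. We show that the optimal size is about $d\cdot\min\{n,M\}$ bits, where $M$ is given by the following table and $X_q=d_\lambda\rho^q/\varepsilon$.

| Phase | Range | Number $M$ of vectors |
|---|---|---|
| Light | $\rho\le 1/100$ | $M_{\rm I}=\max_{q\ge1}\min\{d^q,\ X_q,\ X_q^{2/3}(n/k)^{q/3}\}$ |
| Moderate | $1\ll\rho\ll\log n$ | $M_{\rm II}=d_\lambda\min\{\varepsilon^{-2},\ \lambda n+\varepsilon^{-1}\}$ |
| Heavy | $\rho\ge C\log n$ | $M_{\rm III}=\min\{\rho^2,1/\lambda\}/(\lambda\varepsilon^2)$ |

For example, let $\lambda=n^{-1/2}$, $d=n^{1/4}$ and $\varepsilon=n^{-1/8}$. Deleting $\sqrt n/100$, $\sqrt{n\log n}$ or $C\sqrt n\log n$ samples requires $n^{5/8+o(1)}$, $n^{3/4+o(1)}$ or $n^{1+o(1)}$ bits, respectively. Logarithmic changes in the deletion budget thus cause polynomial changes in memory. At $k=n^{5/8}$, storing the whole dataset is essentially optimal.

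**Approach.** SkIP (sketched incremental provenance) keeps the subtraction step of PrIU. In place of a linearized trajectory, it caches the gradient as a *function* near the trained model. Each Taylor coefficient of this function is compressed by sampling and then sketching the sampling error. The Taylor series can diverge once $\rho$ exceeds a constant, and the curvature can change polynomially once $\rho$ reaches $\log n$. These two events separate the phases.

**Challenges.** A lower bound cannot evaluate the gradient at points of its choice. It can only delete samples and observe a minimizer, which depends nonlinearly on all the data. This restriction changes the answer. For instance, $k$ deletions can move the model by order $\rho$ in only about $n/k$ orthogonal directions, which produces the exponent $2/3$ in $M_{\rm I}$.

**Contributions** of this work are:

1. Update algorithms for all three phases, whose memory is independent of the number of training iterations.
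2. Matching lower bounds for arbitrary randomized schemes.
3. Two thresholds for the size of provenance, at $k=\Theta(\lambda n)$ and $k=\Theta(\lambda n\log n)$.

Section 2 discusses related work and Section 3 states the main theorem. Sections 4 and 5 develop the algorithms, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 2 Related work

*Incremental model maintenance.* PrIU [1] and DeltaGrad [3] cache information along the training trajectory. Influence functions [4] and Newton updates [5, 6] use the Hessian, and their accuracy is analyzed sharply in [7]. Higher-order expansions appear in [8]. Gunn [9] sketches higher derivatives of a general learning algorithm. Under a stability assumption, his scheme predicts scalar measurements using the storage of $\tilde O(\varepsilon^{-2})$ models. These works give upper bounds on memory.

*Space complexity of deletion.* Ghazi et al. [10] and Cherapanamjeri et al. [11] study memory for unlearning hypothesis classes, and Radić et al. [12] prove mutual-information bounds. Closer to our setting, [13] bounds the curvature information needed for quadratic objectives and ridge regression. In [14], private sign vectors are decoded from ridge models after public records are deleted from a curated dataset. We use the same standard encoding strategy. We know of no earlier matching bounds for logistic regression.

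*Sketching.* Approximating the logistic loss at every parameter vector needs $\tilde\Omega(d/\varepsilon^2)$ space [15]. Deletions reach only some parameter vectors, so that result does not settle our problem. Our second lower bound borrows the use of orthogonal response patterns on a Boolean cube from Li, Wang and Woodruff [16].

Our tensor sketch combines Maurey sampling [17] with random product features [18]. Sketching a residual to improve $\varepsilon^{-2}$ to $\varepsilon^{-1}$ is the idea behind Hutch++ [19], and a similar rate for kernel sums appears in [20]. We also use polynomial sufficient statistics [21], self-concordance [22] and variance reduction [23].

## 3 Preliminaries

Write $z_i=y_ix_i\in\mathbb R^d$ for the signed samples, and assume $\|z_i\|\le1$. Let $\ell(t)=\ln(1+e^{-t})$ and $f(t)=-\ell'(t)=1/(1+e^t)$. After a set $R$ of samples is deleted, the retrained model $w_R$ minimizes

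$$F_R(w)=\sum_{i\notin R}\ell(\langle z_i,w\rangle)+\frac{\Lambda_R}{2}\|w\|^2,\qquad \Lambda_R=\lambda(n-|R|).$$

This is the objective of [1] multiplied by the number of surviving samples. We write $w_0=w_\emptyset$, $\Lambda=\lambda n$ and $s=n/k$.

**Definition 1.** An *update scheme* consists of two algorithms, which may share random bits. The first maps a dataset to a bit string, its *provenance*. The second receives the provenance and the deleted samples $(i,z_i)_{i\in R}$, and returns $\hat w$. For every dataset and every $R$ with $|R|\le k$, we require $\|\hat w-w_R\|\le\varepsilon$ with probability at least $2/3$. Let $S$ be the smallest possible worst-case length of the provenance.

**Assumption 1.** For an arbitrarily small fixed $\gamma>0$,

$$n^\gamma\le d\le n^{1/\gamma},\quad 1\le k\le n^{1-\gamma},\quad n^{\gamma-1}\le\lambda\le1,\quad n^{-1/\gamma}\le\varepsilon\le n^{-\gamma}\min\{1,\rho\}.$$

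This assumption holds throughout, and $n$ is sufficiently large. Constants may depend on $\gamma$, as may the powers of $\log n$ hidden by a tilde. Doing no update already gives error at most $4\rho$, so the last condition asks for a polynomial improvement.

**Theorem 1 (Size of provenance).** There is a constant $C$ such that:

1. If $\rho\le1/100$, then $S=\tilde\Theta(d\min\{n,M_{\rm I}\})$.
2. If $C\le\rho\le C\ln n$, then
$$n^{-O(1/\sqrt\rho)}\,\tilde\Omega(d\min\{n,M_{\rm II}\})\le S\le e^{O(\rho)}\,\tilde O(d\min\{n,M_{\rm II}\}).$$
Both extra factors are $n^{o(1)}$ when $\rho\to\infty$ and $\rho=o(\log n)$.
3. If $\rho\ge C\ln n$, then $S=\tilde\Theta(d\min\{n,M_{\rm III}\})$.

Each upper bound $S'$ is attained with failure probability $n^{-10}$ and update time $\tilde O(S'+kd)$.

Time counts arithmetic operations and evaluations of elementary functions. Capturing the provenance takes polynomial time, given $w_0$ and a routine for singular value decomposition (SVD).

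## 4 Iteration model

### 4.1 Provenance annotations for the gradient

Annotate sample $i$ with a token $p_i$. The annotated gradient is $\sum_i p_i*(\lambda w-f(\langle z_i,w\rangle)z_i)$. Zeroing the tokens in $R$ subtracts terms that can be computed from the request. It therefore suffices to cache the full sum as a function of $w$.

We first change coordinates using a truncated SVD. Put

$$b_i=\langle z_i,w_0\rangle,\qquad a_i=|f'(b_i)|,\qquad A=\sum_i a_iz_iz_i^T.$$

Let $U$ be spanned by the eigenvectors of $A$ with eigenvalue at least $\Lambda/8$, and let $\Pi_U$ be the projection onto $U$. Define

$$B=(I+A\Pi_U/\Lambda)^{1/2},\qquad \tilde z_i=B^{-1}z_i.$$

Since $\dim U\le2d_\lambda$, the matrices $B^{\pm1}$ can be stored and applied at cost $O(dd_\lambda)$.

Throughout the upper bounds, $u=B^{-1}v$ and $\phi_R(v)=F_R(w_0+u)/\Lambda$. Put $\Delta_i(u)=f(b_i)-f(b_i+\langle z_i,u\rangle)$. Stationarity of $w_0$ gives

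$$\nabla\phi_R(v)=\Psi(v)+B^{-1}\Big[u+\frac1\Lambda\sum_{i\in R}\big(f(\langle z_i,w_0+u\rangle)z_i-\lambda(w_0+u)\big)\Big],\tag{1}$$

where

$$\Psi(v)=\frac1\Lambda\sum_{i=1}^n\Delta_i(u)\tilde z_i .$$

Given $w_0$ and $B$, only $\Psi$ involves the surviving samples, and $\Psi$ does not depend on $R$.

### 4.2 Beyond linearization

Expand $f(b_i)-f(b_i+t)=\sum_{q\ge1}c_{iq}t^q$. Where these series converge, $\Psi(v)=\sum_{q\ge1}T_q(v,u,\dots,u)$, with

$$T_q(v_1,\dots,v_q)=\frac1\Lambda\sum_i c_{iq}\langle\tilde z_i,v_1\rangle\langle z_i,v_2\rangle\cdots\langle z_i,v_q\rangle\,\tilde z_i.\tag{2}$$

Keeping only $q=1$ is linearization. To compress higher degrees, define the *weight* of a sum of rank-one terms $\sum_i\beta_i\langle y_{i1},v_1\rangle\cdots\langle y_{iq},v_q\rangle y_{i0}$ as $\sum_i|\beta_i|\prod_{j=0}^q\|y_{ij}\|$.

**Lemma 1 (Tensor sketch).** Let $T$ be such a sum, with weight $W$. For every $m$, one can sample in polynomial time a sum $\hat T$ of $2m$ rank-one terms such that, for all fixed arguments,

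$$\big(\mathbb E\|(\hat T-T)(v_1,\dots,v_q)\|^2\big)^{1/2}\le 3^{q/2}\,\frac Wm\prod_j\|v_j\|.$$

### 4.3 Convergence analysis

Let $\kappa=\frac98e^{9\rho}$ and $v_R=B(w_R-w_0)$. A closed convex set $K$ is *admissible* if it contains $v_R$ for every $|R|\le k$, and $\|B^{-1}v\|\le6\rho$ for all $v\in K$. A *sketch on $K$* is a random function $\hat\Psi$ whose root mean square (RMS) error at each fixed $v\in K$ is at most $\varepsilon/(30\kappa)$.

SkIP starts from $v=0$ and repeats

$$v\leftarrow{\rm Proj}_K(v-\hat g/\kappa).\tag{3}$$

Here $\hat g$ is a median (Appendix A.2) of $O(\log(\kappa n))$ evaluations of (1), each using a fresh cached copy of $\hat\Psi$.

**Theorem 2.** Let $K$ be admissible and let $\hat\Psi$ be a sketch on $K$. After $O(\kappa^2\log(\kappa n))$ steps of (3), we have $\|w_0+B^{-1}v-w_R\|\le\varepsilon$ with probability at least $1-n^{-10}$.

## 5 Implementation

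Whenever the stated number of vectors is at least $n$, SkIP stores the dataset and retrains. We describe the remaining cases.

### 5.1 Light deletions

Let $M=M_{\rm I}<n$, and let $Z$ be the matrix with rows $z_i^T$. Let $J\ge0$ be the least integer with $2^Js>M$. For $0\le l<J$, let $V_l$ be spanned by $U$, $w_0$ and the top $\lfloor2^ls\rfloor$ right singular vectors of $Z$. Set $V_{-1}=\{0\}$ and $V_J=\mathbb R^d$.

Let $\Pi_l$ project onto the *block* $V_l\cap V_{l-1}^\perp$, and take

$$K=\{v:\ \|\Pi_lv\|\le4\rho\,2^{-l/2}\text{ for }0\le l\le J\}.$$

Let $Q=\lceil1/\gamma\rceil$ and $m=\lceil M\ln^{Q+1}n\rceil$. For each degree $q\le O(\log n)$, use the first rule that applies.

1. If $d^q\le M$, store $T_q$ exactly.
2. If $X_q\le M$, store the tensor sketch of $T_q$.
3. Otherwise, split each argument into blocks. Store $T_q$ exactly on the block tuples $(l_1,\dots,l_q)$ with $s^q2^{l_1+\dots+l_q}\le M$. Use the tensor sketch on the other tuples.

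**Time and space complexity.** The block bases contain at most $2M$ vectors, and projection onto $K$ rescales each block. Each copy of $\hat\Psi$ takes $\tilde O(dM)$ space and evaluation time.

**Theorem 3.** For $\rho\le1/100$, SkIP is an update scheme of size $\tilde O(d\min\{n,M_{\rm I}\})$.

### 5.2 Moderate deletions

Let $H=2\rho\kappa$, and take the ellipsoid

$$K=\{v:\ \|B^{-1}v\|^2/(4\rho)^2+\|v\|^2/H^2\le2\}.$$

Define the leverage of sample $i$ as $\theta_i=a_i\|\tilde z_i\|^2/\Lambda$. SkIP uses the smaller of two sketches.

The first samples terms of $\Psi$ with probabilities $\frac12(\theta_i/\sum_j\theta_j+1/n)$ and reweights them to be unbiased.

The second divides the samples into three classes. Sample $i$ is *far* if $|b_i|\ge24\rho+1$. It is *stiff* if it is not far and $\|\tilde z_i\|\le1/(16H)$. All other samples are *hot*. Hot samples are stored. The Taylor series of the other two classes converge on $K$, and we compress them with Lemma 1.

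**Time and space complexity.** The two sketches cost $e^{O(\rho)}\tilde O(dd_\lambda/\varepsilon^2)$ and $e^{O(\rho)}\tilde O(dd_\lambda(\Lambda+1/\varepsilon))$. Projection onto $K$ is a bisection on one Lagrange multiplier in the eigenbasis of $B$.

**Theorem 4.** For $\rho\ge1$, SkIP is an update scheme of size $e^{O(\rho)}\tilde O(d\min\{n,M_{\rm II}\})$.

### 5.3 Heavy deletions

Here the curvature at $w_0$ is not used. Store $w_0$ and a random subset $I$ of the samples, with their indices. Each sample is included independently with probability $\pi_0=\min\{1,800M_{\rm III}/n\}$. Given $R$, return $w_0$ plus the minimizer of

$$\hat F(u)=\frac1{\pi_0}\sum_{i\in I\setminus R}\big[\ell(b_i+\langle z_i,u\rangle)+f(b_i)\langle z_i,u\rangle\big]+\langle\nabla F_R(w_0),u\rangle+\frac{\Lambda_R}2\|u\|^2.$$

The vector $\nabla F_R(w_0)$ can be computed from the request. SkIP takes a median of $O(\log n)$ independent repetitions.

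**Time and space complexity.** The subsets take $\tilde O(dM_{\rm III})$ space. The SVRG method [23] minimizes $\hat F$ within the same bound on time.

**Theorem 5.** For $\rho\ge1$, this is an update scheme of size $\tilde O(d\min\{n,M_{\rm III}\})$.

## 6 Lower bounds

Our hard datasets contain three kinds of samples. *Memory samples* carry random sign vectors. *Keys* are public samples whose deletion moves the model in a chosen direction. *Anchors* hold a bias coordinate in place. Each request deletes only keys, and the retrained model reveals one sign vector.

### 6.1 Light deletions

We store each sign vector in $2^q$ samples whose responses cancel below degree $q$. The vector becomes visible only when $q$ specific key directions move together.

**Theorem 6.** If $\rho\le1/100$, then $S=\tilde\Omega(d\min\{n,M_{\rm I}\})$.

### 6.2 Moderate and heavy deletions

With larger movements, a combination of shifted sigmoids can imitate a sine wave. Many memory samples then respond to each request, in mutually orthogonal patterns. This gives the quadratic dependence on $1/\varepsilon$. Once margins can move by order $\log n$, groups of samples can also be switched off, so many groups can share the same coordinates.

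**Theorem 7.** The lower bounds in parts 2 and 3 of Theorem 1 hold.

Theorems 3–7 together prove Theorem 1.

**Discussion.** In the light phase, $M_{\rm I}\le d_\lambda\rho/\varepsilon$. For fixed $\lambda$, reducing the trivial error bound by a factor $t$ therefore costs the storage of $\tilde O(t)$ models, however many features or training iterations there are. In the heavy phase, uniform subsampling with a gradient correction is optimal up to logarithms, and no cache of derivatives can do substantially better in the worst case.

**Limitations.** We do not determine the exponent of $S$ inside the windows $\rho=\Theta(1)$ and $\rho=\Theta(\log n)$. Our target is the minimizer, whereas PrIU tracks a finite SGD run. The bounds transfer to any training procedure that ends within $\varepsilon$ of the minimizer, at the cost of a factor two in the error. Requests must be independent of the scheme's random bits. The results are worst-case and asymptotic, and we have not evaluated SkIP experimentally.

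## 7 Conclusions

The provenance needed to update logistic regression is governed by the ratio $k/(\lambda n)$. It has three phases, and in each one a nearly optimal representation supports updates in nearly the time needed to read it. The two transition windows, multinomial models and L1 regularization remain open.

## A Appendix

### A.1 Notations

Let $L=\lceil\ln n\rceil$ and $u_R=w_R-w_0$. We always have $\Lambda/2\le\Lambda_R\le\Lambda$. The *margin* of a sample $z$ at $w$ is $\langle z,w\rangle$. The *loss curvature* at $w$ along a unit vector $y$ is $\sum_{i\notin R}|f'(\langle z_i,w\rangle)|\langle z_i,y\rangle^2$.

In the lower bounds, $V$ is a coordinate subspace of dimension $d'=\lfloor d/2\rfloor$. A *word* is a uniformly random vector in $\{\pm1/\sqrt{d'}\}^{d'}\subset V$. Symbols introduced within a proof are local to it.

### A.2 Proof preliminaries

We use the elementary bounds

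$$|f'|\le\tfrac14,\qquad \tfrac14e^{-|t|}\le|f'(t)|\le e^{-|t|},\qquad |f'(b+t)|\le e^{|t|}|f'(b)|.\tag{4}$$

**Lemma 2.**

(a) $|c_{iq}|\le2^{q+1}a_i$. If $|b_i|\ge r+1$ with $r>0$, then also $|c_{iq}|\le8a_ie^rr^{-q}$.

(b) $\|\nabla F_R(w_0)\|\le2k$, $\|u_R\|\le4\rho$, and $\sum_{i\notin R}\Delta_i(u_R)^2\le\min\{n,2k\rho\}$.

(c) $\Lambda B^2\preceq\Lambda I+A\preceq\frac98\Lambda B^2$, $\dim U\le2d_\lambda$, and $\sum_i\theta_i\le d_\lambda$.

*Proof.* (a) We have

$$f(b_i)-f(b_i+t)=\frac{a_i(e^t-1)}{1+(1-f(b_i))(e^t-1)}.$$

This has modulus at most $2a_i$ for complex $|t|\le1/2$. If $b_i\ge r+1$ and $|t|\le r$, then $|f(b_i+t)|\le2e^{r-b_i}\le8a_ie^r$. For negative $b_i$, use $1-f(t)=f(-t)$. Both claims now follow from Cauchy's estimate.

(b) Since $\Lambda w_0=\sum_if(b_i)z_i$, we have $\|\lambda w_0\|\le1$. Thus $\nabla F_R(w_0)=\sum_{i\in R}(f(b_i)z_i-\lambda w_0)$ has norm at most $2k$, and strong convexity bounds $\|u_R\|$. Stationarity of $w_R$ reads

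$$\sum_{i\notin R}\Delta_i(u_R)z_i+\Lambda_Ru_R+\nabla F_R(w_0)=0.\tag{5}$$

Take the inner product with $u_R$ and use $4\Delta_i(u)^2\le\Delta_i(u)\langle z_i,u\rangle$. This gives the bound $2k\rho$. The bound $n$ holds because $|\Delta_i|\le1$.

(c) The first claim holds in each eigenspace of $A$. The second follows from ${\rm tr}\,A\le n/4$. Finally, $\sum_i\theta_i={\rm tr}(B^{-2}A)/\Lambda\le1/(4\lambda)$, and every eigenvalue of $B^{-2}A/\Lambda$ is less than one. ∎

**Medians.** Suppose each of $t$ independent vectors is within $\delta$ of a target with probability at least $3/4$. Their *median* is the vector among them around which the smallest ball contains more than half of them. By Hoeffding's inequality, more than half are within $\delta$ of the target except with probability $e^{-\Omega(t)}$. In that case the median is within $3\delta$ of the target.

**Lemma 3 (One step).** Let $F$ be a smooth convex function plus $\frac{\Lambda'}2\|w\|^2$ on an affine space, with minimizer $w^*$. Let $g=\nabla F(w)\ne0$. Suppose the convex part has second derivative at most $\theta\Lambda'$ along $g/\|g\|$ on the segment from $w$ to $w-g/\Lambda'$. Then

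$$\|w^*-w+g/\Lambda'\|\le\sqrt\theta\,\|g\|/\Lambda'.$$

*Proof.* Strong convexity and the curvature bound give

$$F(w)-\frac{\|g\|^2}{2\Lambda'}+\frac{\Lambda'}2\Big\|w^*-w+\frac g{\Lambda'}\Big\|^2\le F(w^*)\le F\Big(w-\frac g{\Lambda'}\Big)\le F(w)-\frac{(1-\theta)\|g\|^2}{2\Lambda'}.\qquad∎$$

**Lemma 4 (Decoding).** Let a dataset depend on independent words $\xi_1,\dots,\xi_m$. Let the requests $R_j$, their contents, and real numbers $\sigma_j$ with $|\sigma_j|\ge10\varepsilon$ be fixed independently of the words. Suppose that, for each $j$, with probability at least $0.98$ all samples have norm at most one and

$$\|\Pi_Vw_{R_j}-\sigma_j\xi_j\|\le|\sigma_j|/10.$$

Then $S=\Omega(md)$.

*Proof.* Estimate $\xi_j$ by the signs of $\Pi_V\hat w/\sigma_j$, where $\hat w$ is the answer to $R_j$. With probability at least $0.98\cdot\frac23$, this vector is within $1/5$ of $\xi_j$. In that case at most $1/25$ of its signs are wrong. The average error probability over all $md'$ bits is therefore below $0.4$. Fano's inequality and concavity of the binary entropy $h_2$ give $S\ge(1-h_2(0.4))md'$. ∎

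Let $\psi(t)=\sqrt2\sin(\pi t/4)$. A *comb of slope $\alpha$* is a list $(\chi_l,\omega_l)_{l\le N}$ with $|\omega_l|\le2$ such that

$$\Big|\sum_l\omega_lf(\alpha t+\chi_l)-\psi(t)\Big|\le1/L\quad\text{for all integers }|t|\le2L.$$

**Lemma 5 (Combs).**

(a) For $1/L\le\alpha\le1$ there is a *smooth comb* with $N\le2L^5e^{3/\alpha}$ and $|\alpha t+\chi_l|\le10L$ for all these $t$.

(b) For $\alpha=20L$ there is a *sharp comb* with $N\le5L$ and $10L\le|\alpha t+\chi_l|\le90L^2$ for all these $t$.

*Proof.* (a) Let $\nu=\pi/(4\alpha)$, and choose $P\in[7L,7L+4]$ with $\sin\nu P=0$. The logistic density $-f'$ has characteristic function $\pi\nu/\sinh\pi\nu$. Integration by parts therefore gives, for $|y|\le2L$,

$$\int_{-P}^Pf(y-b)\cos(\nu b)\,db=\frac1\nu\int_{-P}^Pf'(y-b)\sin(\nu b)\,db=-\frac{\pi\sin\nu y}{\sinh\pi\nu}+O(e^{-5L}).$$

The first integrand has total variation $O(L^2)$. Its Riemann sum with $N=\lceil L^5e^{\pi\nu}\rceil$ equal steps thus has error $O(L^3/N)$. Multiply by $-\sqrt2\sinh(\pi\nu)/\pi$ and put $y=\alpha t$. Since $\pi\nu\le2.5L$, the total error is $O(L^{-2})$, and all weights are $O(L^{-4})$.

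(b) For $|l|\le2L$, put $\chi_l=-\alpha(l+\frac12)$. Then $f(\alpha t+\chi_l)$ is within $e^{-10L}$ of $\mathbf 1[t\le l]$. Take $\omega_l=\psi(l)-\psi(l+1)$ for $l<2L$, and $\omega_{2L}=\psi(2L)$. ∎

### A.3 Main results and proofs

#### Proof of Lemma 1

Sample $m$ terms with probabilities proportional to their weights, and let $T'$ be the unbiased reweighted average. Then $\mathbb E\|T-T'\|_F^2\le W^2/m$. Draw independent uniform vectors $g_{tj}\in\{\pm1\}^d$, and put

$$\hat T(v_1,\dots,v_q)=T'(v_1,\dots,v_q)+\frac1m\sum_{t=1}^m(T-T')(g_{t1},\dots,g_{tq})\prod_j\langle g_{tj},v_j\rangle.$$

The tensor $g=g_{t1}\otimes\dots\otimes g_{tq}$ has identity covariance, so $\hat T$ is unbiased given $T'$.

For every tensor $x$ we have $\mathbb E\langle x,g\rangle^4\le3^q\|x\|_F^4$. To see this, write $\langle x,g\rangle=\sum_j(g_{tq})_jY_j$. Its fourth moment is at most $3\,\mathbb E(\sum_jY_j^2)^2\le3(\sum_j(\mathbb EY_j^4)^{1/2})^2$, and induction on $q$ applies.

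By Cauchy–Schwarz, $\mathbb E\langle x,g\rangle^2\langle x',g\rangle^2\le3^q\|x\|_F^2\|x'\|_F^2$. Summing over output coordinates bounds the conditional mean square error by $3^q\|T-T'\|_F^2\prod_j\|v_j\|^2/m$. Now average over $T'$. ∎

#### Proof of Theorem 2

Each deleted sample removes at most $\frac54I$ from the Hessian, and $\nabla^2F_R\succeq\frac\Lambda2I$. Hence

$$\nabla^2F_R(w_0)\preceq\Lambda I+A\preceq(1+\tfrac52\rho)\nabla^2F_R(w_0).$$

By (4) and Lemma 2(c), $\kappa^{-1}I\preceq\nabla^2\phi_R(v)\preceq\kappa I$ whenever $\|B^{-1}v\|\le6\rho$. Together with Lemma 2(b), this gives the following bound, which does not depend on $K$:

$$\|v_R\|\le\kappa\|\nabla\phi_R(0)\|\le2\rho\kappa.\tag{6}$$

The sketches used in a step are independent of the current iterate. By Markov's inequality, each has error at most $\varepsilon/(10\kappa)$ with probability at least $8/9$. Thus, with probability $1-n^{-10}$, every median has error at most $\varepsilon/(2\kappa)$. Projection is nonexpansive and fixes $v_R$, so

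$$\|v_{\rm new}-v_R\|\le(1-\kappa^{-2})\|v-v_R\|+\varepsilon/(2\kappa^2).$$

Iterating and using $\|B^{-1}\|\le1$ proves the claim. ∎

**Precision.** If $\rho>\ln n$, Theorem 4 is met by storing the dataset. Otherwise all degrees in Sections 5.1 and 5.2 are $O(\log n)$. The stored numbers are then at most $e^{O(\log^2n)}$ in magnitude, and so is the sensitivity of each sketch evaluation and projection to those numbers. Rounding to $O(\log^2n)$ bits changes these operations by less than any prescribed inverse polynomial. The slack in the preceding proof absorbs this change.

#### Proof of Theorem 3

The term $q=1$ shows that $M\ge d_\lambda$, so $B$ fits in the space bound. Since $2/\lambda\le s/50$, we have $\dim V_l\le2^{l+1}s$ for $l<J$.

*Admissibility.* On $K$ we have $\|u\|\le\|v\|\le4\sqrt2\rho\le6\rho$. By (6), $v_R$ satisfies the constraint for $l=0$.

For $l\ge1$, the block is orthogonal to $U$ and $w_0$. So (5) gives

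$$\Pi_lv_R=\Pi_lu_R=-\Pi_lZ^Ty/\Lambda_R,$$

where $y_i=f(b_i)$ for $i\in R$ and $y_i=\Delta_i(u_R)$ otherwise. Lemma 2(b) gives $\|y\|^2\le2k$. Since $\|Z\|_F^2\le n$, we also have $\|Z\Pi_l\|^2\le n/(2^{l-1}s)=2^{1-l}k$. Hence $\|\Pi_lv_R\|\le4\rho2^{-l/2}$.

The map $B^{-1}$ contracts block $0$ and fixes the other blocks pointwise. Thus $v\in K$ also implies $u\in K$.

*Error.* By Lemma 2, $T_q$ has weight at most $2^{q+1}d_\lambda$. The Taylor series therefore converges geometrically on $K$, and truncation at a suitable degree $O(\log n)$ costs $o(\varepsilon)$. Under rule 2, Lemma 1 bounds the RMS error in degree $q$ by

$$3^{q/2}2^{q+1}d_\lambda(6\rho)^q/m\le2\cdot21^q\,\varepsilon X_q/m.$$

For $q\ge Q$, both $d^q$ and $s^q$ are at least $n>M$. The definition of $M$ then forces $X_Q\le M$. So rule 2 applies to all these degrees, with $X_q\le M\rho^{q-Q}$. Their errors sum to $O(\varepsilon M/m)$.

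Rule 3 occurs only for $q<Q$, and then $X_q^2s^q\le M^3$. A tuple stored exactly has all $l_j<J$ and takes at most $2^qMd$ numbers. On any other tuple, the RMS error is at most

$$2\cdot21^q\,\frac{\varepsilon X_q}m\,2^{-(l_1+\dots+l_q)/2}\le2\cdot21^q\,\frac{\varepsilon X_q}m\sqrt{\frac{s^q}M}\le2\cdot21^q\,\frac{\varepsilon M}m.$$

There are $O(L^Q)$ tuples in total. By Minkowski's inequality, the overall RMS error is $o(\varepsilon)$. Since $\kappa=O(1)$, Theorem 2 applies. ∎

#### Proof of Theorem 4

Lemma 2(b) and (6) show that $K$ is admissible. On $K$ we have $\|v\|\le2H=e^{O(\rho)}$.

*First sketch.* By (4), $|\Delta_i(u)|\le e^{6\rho}a_i|\langle z_i,u\rangle|$. One reweighted sample therefore has second moment at most

$$2\Big(\sum_j\theta_j\Big)\sum_i\frac{\Delta_i(u)^2}{\Lambda a_i}\le2d_\lambda e^{12\rho}\,\frac{u^TAu}\Lambda\le3d_\lambda e^{12\rho}\|v\|^2.$$

Averaging $e^{O(\rho)}d_\lambda/\varepsilon^2$ samples gives a sketch on $K$.

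*Second sketch.* A hot sample has $\theta_i\ge e^{-O(\rho)}/\Lambda$. By Lemma 2(c), there are at most $e^{O(\rho)}\Lambda d_\lambda$ of them.

For far samples, use the form (2) and Lemma 2(a) with $r=24\rho$. In degree $q$, the weight times the product of the argument norms is at most

$$8e^{24\rho}(24\rho)^{-q}d_\lambda\cdot2H(6\rho)^{q-1}=e^{O(\rho)}d_\lambda4^{-q}.$$

For stiff samples, write every factor as $\langle\tilde z_i,v\rangle$. The same quantity is then at most

$$2^{q+1}d_\lambda(16H)^{1-q}(2H)^q=32Hd_\lambda4^{-q}.$$

Truncate both series at degree $O(\rho+\log n)$. Since $\sum_q(\sqrt3/4)^q$ converges, Lemma 1 with $m=e^{O(\rho)}d_\lambda/\varepsilon$ gives a sketch on $K$.

In both cases, Theorem 2 completes the proof. ∎

#### Proof of Theorem 5

By (5),

$$\nabla\hat F(u_R)=\sum_{i\notin R}\big(\mathbf 1[i\in I]/\pi_0-1\big)\Delta_i(u_R)z_i.$$

This vanishes if $\pi_0=1$. Otherwise, Lemma 2(b) bounds its second moment by $2\Lambda\min\{\rho^2,1/\lambda\}/\pi_0$. Since $\hat F$ is $\Lambda/2$-strongly convex, its minimizer $\hat u$ satisfies $\mathbb E\|\hat u-u_R\|^2\le\varepsilon^2/100$.

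Discard the subset if $|I|>20\pi_0n$. With probability at least $0.79$, it is kept and $\|\hat u-u_R\|\le\varepsilon/4$. By strong convexity, rounding the stored data to $O(\log n)$ bits moves $\hat u$ by $o(\varepsilon)$.

SVRG [23] applies to a $\mu$-strongly convex average of $N$ convex, $O(1)$-smooth functions. It reduces the expected suboptimality by a factor $\delta$ using $O((N+1/\mu)\log(1/\delta))$ gradient evaluations. The function $\hat F/n$ has this form with $N\le20\pi_0n$ and $\mu=\lambda/2$, and $1/\lambda\le\pi_0n$. So it can be minimized to within $o(\varepsilon)$ in time $\tilde O(d\pi_0n)$.

The median of the repetitions is then within $\varepsilon$ of $w_R$ with probability $1-n^{-10}$. The case $\pi_0=1$ also justifies storing the dataset and retraining, in every phase. ∎

#### Proof of Theorem 6

**Claim.** Fix $q\le Q$. There is $c_q>0$ such that $S=\Omega(md)$ whenever $1\le m\le\min\{d^q,n\}/L^2$ and

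$$\varepsilon\le c_q\,\rho^q\min\{1,d_\lambda/m\}\min\{1,\sqrt{s^q/m}\}.\tag{7}$$

*The claim implies the theorem.* Let $M=\min\{n,M_{\rm I}\}$. Since $d^Q,s^Q\ge n$ and $X_q$ decreases in $q$, some $q\le Q$ satisfies

$$d^q\ge M,\qquad X_q\ge M,\qquad X_q^2s^q\ge M^3.$$

Put $m=\lfloor M/L^2\rfloor$. If $m\ge d_\lambda$, the right side of (7) is

$$c_q\varepsilon\min\{X_q/m,\ X_qs^{q/2}/m^{3/2}\}\ge c_q\varepsilon L^2,$$

so the claim applies. Otherwise $M\le2d_\lambda L^2$, and we use $q=1$ and $m=\lceil d_\lambda/L^3\rceil$. Then (7) reads $\varepsilon\le c_1\rho$, which holds by Assumption 1.

We now prove the claim. Let $\eta>0$ be a small constant depending on $q$. Constants $C$ below depend only on $q$, while constants $c>0$ may also depend on $\eta$.

*Addresses.* Let $D$ be the least power of two that is at least $\max\{m^{1/q},d_\lambda/(8q)\}$. Then

$$D\le d/(4q),\qquad D=o(n),\qquad D\le\max\{2m^{1/q},s\}.$$

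In $V^\perp$, choose a coordinate vector $e_0$ and $q$ further disjoint coordinate subspaces of dimension $D$. Subspace $a$ has an orthonormal basis $(p_{a,j})_{j\in\mathbb Z_D}$, specified below.

Choose $m$ addresses $J=(j_1,\dots,j_q)$ from $\lceil m/D\rceil$ cosets of the diagonal in $\mathbb Z_D^q$. Each value then occurs at most $\lceil m/D\rceil$ times in each position.

*Memory samples.* Let $\bar m=\max\{m,d_\lambda\}=o(n)$ and $\mu=\lfloor n/(2^{q+2}\bar m)\rfloor$. Give each address an independent word $\xi_J$. For each $J$ and each $\tau\in\{\pm1\}^q$, include $\mu$ copies of

$$\eta\Big(e_0+\sum_a\tau_ap_{a,j_a}+\tau_1\cdots\tau_q\,\xi_J\Big).$$

These are at most $n/4$ samples.

*Keys when $k\ge q$.* Let $r=\min\{\lfloor k/q\rfloor,\lfloor n/(8qD)\rfloor\}$, and let $t$ be the largest power of two that is at most $k/(qr)$. Either $t=1$ or $t\le16kD/n$, so $t\le D$. Split each key subspace into blocks of $t$ coordinates. Let the $p_{a,j}$ be the normalized rows of a Hadamard matrix on each block.

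Include $r$ copies of each of $\pm\eta e$ for every key coordinate $e$. These are at most $n/4$ samples. For each $a$ and each $e$ in the support of $p_{a,j_a}$, the request $R_J$ deletes the copies of $-\eta\,{\rm sign}\langle e,p_{a,j_a}\rangle\,e$. Its size is $qtr\le k$.

*Keys when $k<q$.* Let the $p_{a,j}$ be coordinate vectors. Include one sample $\eta(-e_0+\sum_a\tau_ap_{a,j_a})$ for each $J$ and $\tau$. The request $R_J$ deletes the one with address $J$ and all $\tau_a=-1$.

*Anchors.* Let $\delta=\lambda d_\lambda\in[1/n,1]$. Choose $b_*\ge2$ such that $|f^{(q)}(x)|\ge e^{-x}/2$ for $x\ge b_*-1$. Put $b=\ln(1/\delta)$ if this is at least $b_*$, and $b=\eta/16$ otherwise. The zeros of $f^{(q)}$ are isolated, so for small $\eta$,

$$|f'|\le C\delta\ \text{ within distance }1\text{ of }\pm b,\qquad |f^{(q)}|\ge c\delta\ \text{ within distance }\eta/32\text{ of }b.\tag{8}$$

Let $\beta=b/\eta$. Set the remaining $n_0\ge n/2$ samples equal to $a_0e_0$. At $\beta e_0$, all components of $\nabla F_\emptyset$ orthogonal to $e_0$ cancel in pairs.

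The $e_0$ component vanishes if $n_0a_0f(a_0\beta)$ equals a certain number in $[-n/4,\ \Lambda\beta+2^qm]$, which does not depend on the words. As $a_0$ ranges over $[-1,1]$, this expression covers $[-n/4,\ n\min\{1,1/\beta\}/8]$.

The second interval contains the first. Indeed, either $\beta=1/16$, or $\lambda<1/d$ and $\beta\le L/\eta$. We can therefore choose $a_0$ so that $w_0=\beta e_0$ for all words.

*The restricted minimizer.* Fix $R=R_J$. Let $\bar w=\bar\beta e_0+\sum_ay_ap_{a,j_a}$ minimize $F_R$ on $E={\rm span}(e_0,p_{1,j_1},\dots,p_{q,j_q})$. It does not depend on the words. Strong convexity gives

$$\|\bar w-w_0\|\le2\rho\eta\sqrt{q+1}+2k\beta/n\le C\eta.$$

At points within $C\eta$ of $w_0$, every memory sample has margin within $C\eta^2\le\eta/32$ of $b$. When $k<q$, the keys likewise have margins within $\eta/32$ of $-b$.

Restrict $F_R$ further by fixing the $e_0$ coordinate at $\bar\beta$. Its gradient at $y=0$ is $-\varphi\sum_ap_{a,j_a}$. Here $\varphi=\eta r\sqrt t/2$ if $k\ge q$, and $\varphi\in[\eta/4,\eta]$ otherwise. In both cases,

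$$ck\min\{1,\sqrt{s/D}\}\le\varphi\le\eta k.$$

Summing over $\tau$ and using (8), the memory samples contribute loss curvature at most

$$C\eta^2\delta\mu\lceil m/D\rceil\le C\eta^2\Lambda d_\lambda(1/D+1/d_\lambda)\le C\eta^2\Lambda$$

in any key direction. The keys satisfy the same bound when $k<q$, and contribute at most $\eta^2r/2\le\eta^2\Lambda$ otherwise. For small $\eta$, Lemma 3 gives

$$\varphi/(2\Lambda)\le y_a\le4\varphi/\Lambda\quad\text{for all }a.$$

*The full gradient at $\bar w$.* Its component in $E$ is zero. Consider a memory sample with address $J'$, where $j'_a\ne j_a$. Its margin does not depend on $\tau_a$. Flipping $\tau_a$ therefore cancels its contributions along $p_{a,j'_a}$ and in $V$.

The same cancellation applies to the keys when $k<q$. When $k\ge q$, keys in untouched blocks cancel in pairs. The survivors in a touched block have equal margins and sum to a vector in $E$.

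Consequently $\nabla F_R(\bar w)=-\Lambda_R\sigma_J\xi_J$, where

$$\Lambda_R\sigma_J=\mu\eta\sum_\tau\tau_1\cdots\tau_q\,f\Big(\eta\bar\beta+\eta\sum_a\tau_ay_a\Big).$$

The sum equals the integral of $f^{(q)}(\eta\bar\beta+\sum_ax_a)$ over the box $|x_a|\le\eta y_a$. By (8), the integrand has constant sign, and

$$|\sigma_J|\ge c\,\frac{\mu\delta}\Lambda\prod_ay_a\ge c\,\frac{d_\lambda}{\bar m}\,\rho^q\min\{1,\sqrt{s^q/m}\}.$$

This is at least $10\varepsilon$ for a suitable $c_q$ in (7). Pairing the terms with $\tau_1=\pm1$ and using the first bound in (8) also gives $|\sigma_J|\le C\eta^3$.

*Decoding.* By Markov's inequality, $\sum_{J'}\langle\xi_{J'},\xi_J\rangle^2\le1+100m/d'$ with probability at least $0.99$. On the segment from $\bar w$ to $\bar w+\sigma_J\xi_J$, the loss curvature along $\xi_J$ is then at most

$$C\eta^2\delta\mu(1+100m/d')\le C\eta^2\Lambda.$$

For small $\eta$, Lemma 3 gives $\|\Pi_Vw_R-\sigma_J\xi_J\|\le|\sigma_J|/10$. Lemma 4 proves the claim. ∎

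#### Proof of Theorem 7

We use one construction with three settings of its parameters. Since $S$ is nondecreasing in $k$, we may lower $k$ to reach the range of a setting. The construction has $G$ orthogonal *units*, each containing $Z$ *groups* of memory samples.

| | Setting A | Setting B | Setting C |
|---|---|---|---|
| Range of $\rho$ | $[C,L^2]$ | $[400c^{3/2}L,\,800c^{3/2}L]$ | $[L^8,\ \min\{\lambda^{-1/2},\Lambda^{1/2}\}/L]$ |
| $c$ | $\lceil\sqrt\rho\rceil$ | $\lceil8/\gamma\rceil$ | $2L$ |
| $D$ | $1$ | $\lceil n^{1/c}\rceil$ | $2$ |
| Comb | smooth, $\alpha=\sqrt\rho/(64L)$ | smooth, $\alpha=1$ | sharp |
| $\Gamma$ | $0$ | $20L$ | $100L^2$ |
| $Y$ | $\Lambda/(LN^2)$ | $\Lambda/(LN^2)$ | $\Lambda r^2/L^{12}$ |
| $\zeta$ | $1/2$ | $1/2$ | $L^4/r$ |
| $G$ | $\lfloor d_\lambda/(2^{h'}L^{10})\rfloor$ | $1$ | $1$ |
| $Z$ | $1$ | $\lfloor n/(4YN)\rfloor$ | $\lfloor n/(4YN)\rfloor$ |

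Here $N$ is the length of the comb. The numbers $r$ and $h'$ are defined next.

*Parameters.* Let $k_0=\lfloor k/c\rfloor$. Every request will have size $ck_0$, so $\Lambda_R$ has a common value $\Lambda'$. Put

$$r=k_0/(2\Lambda')\in[\rho/(4c),\rho/c],\qquad\beta=2r+L^4.$$

In Setting A, $N\le n^{O(1/\sqrt\rho)}L^5$. If $C$ is large enough, Assumption 1 therefore gives, in all three settings,

$$\max\{64,\,1600L\Lambda\varepsilon\}\le Y\le\min\{\Lambda^2,\,n/(4N)\},\qquad YN^2\zeta^2\le\Lambda/L.\tag{9}$$

Let $E=\max\{\sqrt Y/2,\,100L\Lambda\varepsilon\}$, so that $4\le E\le Y/16$. Let $\mu=\lceil4E^2/Y\rceil\le\min\{E,8E^2/Y\}$. Let $h\ge1$ be the least integer with $\mu2^{h/2}\ge E$. Then $\mu2^{h/2}\le\sqrt2E$, which gives

$$\mu2^h\le Y/2,\qquad 2^h\ge\frac{Y^2}{64E^2}=\tilde\Omega\Big(\min\Big\{Y,\frac{Y^2}{\Lambda^2\varepsilon^2}\Big\}\Big).\tag{10}$$

In particular $h\le2L$. The number $\sigma=\mu2^{h/2}/(4L\Lambda')$ lies in $[25\varepsilon,1/2]$.

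Put $h'=\lceil h/c\rceil$. In each setting $G\ge1$, $1\le Z\le D^c$, and

$$G(1+h+cD)\le d/2,\qquad GZYN\le n/4,\qquad 32G\beta(\Lambda\beta+kD2^{h'})\le n.\tag{11}$$

These follow from the bounds below.

- In A, $d_\lambda\ge n^\gamma$, $2^{h'}=O(n^{O(1/\sqrt\rho)})$ and $\beta\le2L^4$.
- In B, $\Lambda\le k\le n^{1-\gamma}$, $D2^{h'}\le4n^{\gamma/4}$ and $\beta\le2L^4$.
- In C, $h'=1$, $\beta=O(\rho/L)$ and $\Lambda\rho^2\le n/L^2$.

*Keys.* Each unit has its own subspace of $V^\perp$. This consists of a bias coordinate $e_0$, a copy of $\mathbb R^h$, and gate coordinates $e_{j,t}$ for $j\le c$ and $t\le D$.

Split the $h$ coordinates into $c$ chunks of size at most $h'$, some possibly empty. For $x\in\{\pm1\}^h$, let $x^{(j)}$ be its restriction to chunk $j$, extended by zeros. For each distinct vector

$$p=e_{j,t}+x^{(j)}/\sqrt{h'},$$

include $k_0$ copies of each of $(-e_0\pm p)/2$.

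Label the groups of a unit by distinct vectors $g\in[D]^c$. An *address* consists of a unit, a group $g$, and a vector $x\in\{\pm1\}^h$ with $x_1=1$. Its request deletes all copies of $(-e_0-p_j)/2$ for $j\le c$, where $p_j=e_{j,g_j}+x^{(j)}/\sqrt{h'}$.

*Anchors.* Each unit has $n_0=\lfloor n/(4G)\rfloor$ copies of $a_0e_0$. Let $n_1\le2kD2^{h'}$ be the number of keys left in a unit after a request to it. By (11) and continuity, we can choose $a_0\in[0,1/\beta]$ with

$$n_0a_0f(a_0\beta)=\Lambda'\beta+n_1/2.$$

*Memory samples.* Give each address an independent word $\xi_{g,x}$, where the unit is suppressed from the notation. For $y\in\{\pm1\}^h$, define

$$v_{g,y}=\frac1{L2^{h/2}}\sum_{x:\,x_1=1}\psi(\langle x,y\rangle)\,\xi_{g,x}.$$

The identity $2\sin a\sin b=\cos(a-b)-\cos(a+b)$ gives

$$\sum_y\psi(\langle x,y\rangle)\psi(\langle x',y\rangle)=2^h\big(\mathbf 1[x=x']-\mathbf 1[x=-x']\big).\tag{12}$$

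Hence $\sum_y\psi(\langle x,y\rangle)v_{g,y}=2^{h/2}\xi_{g,x}/L$. We also have $v_{g,-y}=-v_{g,y}$ and $\mathbb E\|v_{g,y}\|^2\le L^{-2}$.

McDiarmid's inequality gives $\Pr(\|v_{g,y}\|>1)\le e^{-(L-1)^2/2}$. So all these vectors have norm at most one with probability $1-o(1)$.

For each $g$, each $y$ and each comb index $l$, include $\mu$ copies of

$$\frac{\chi_l+c\Gamma}\beta\,e_0+\frac{\alpha\sqrt{h'}}r\,y-\frac\Gamma r\sum_je_{j,g_j}+\frac{\omega_l}4\,v_{g,y}.$$

The part outside $V$ has norm at most

$$\frac{|\chi_l|+c\Gamma}\beta+\frac{\alpha h+\Gamma\sqrt c}r\le\zeta\le\frac12.$$

Thus all samples have norm at most one with probability $1-o(1)$. By (11), there are at most $n$ samples. Pad the dataset with zero vectors.

*The restricted minimizer.* Fix an address $(g,x)$ with request $R$. Let $\bar w$ minimize $F_R$ on $V^\perp$. It does not depend on the words, and the minimization splits over the units.

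In the addressed unit, consider

$$w^\circ=\beta e_0+r\sum_jp_j.$$

At $w^\circ$, all keys have margin at most $-L^4/2$. If their values of $f$ are replaced by one, the gradients of the keys, anchors and regularizer sum to zero, by the choices of $a_0$ and $r$.

The memory sample $(g',y,l)$ has margin

$$\alpha\langle x,y\rangle+\chi_l+\Gamma\,|\{j:g'_j\ne g_j\}|.$$

For $g'\ne g$, this is at least $10L$. So the restricted gradient at $w^\circ$ has norm at most $\mu2^hN\zeta+n^{-8}\le YN\zeta$.

By strong convexity, $\bar w$ is within $2YN\zeta/\Lambda$ of $w^\circ$ in this unit. By (9), each memory margin therefore changes by at most $2/(LN)$. It follows that, at $\bar w$, the comb of the addressed group has values

$$\psi(\langle x,y\rangle)+e_y,\qquad|e_y|\le2/L,$$

where the errors $e_y$ do not depend on the words.

In every other unit, the restricted objective is invariant under negation of $\mathbb R^h$. By uniqueness, that component of $\bar w$ is zero. The samples indexed by $y$ and $-y$ then have equal margins, and their gradients in $V$ cancel exactly.

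*The full gradient at $\bar w$.* We conclude that, up to a vector of norm at most $n^{-8}$,

$$\nabla F_R(\bar w)=-\frac\mu4\sum_y\big(\psi(\langle x,y\rangle)+e_y\big)v_{g,y}.$$

By (12) and Bessel's inequality,

$$\mathbb E\Big\|\sum_ye_yv_{g,y}\Big\|^2\le L^{-2}\sum_ye_y^2\le4\cdot2^h/L^4.$$

Hence, with probability $1-o(1)$, the vector $-\nabla F_R(\bar w)/\Lambda'$ is within $o(\sigma)$ of $\sigma\xi_{g,x}$. In particular, it has norm at most one.

*Curvature.* The gradient lies in $V$, so only memory samples contribute loss curvature along the segment in Lemma 3.

- The other groups of the addressed unit keep margins above $9L$. They contribute at most $n^{-8}$.
- With the sharp comb, the addressed group keeps margins above $9L$ in absolute value, and also contributes at most $n^{-8}$. With a smooth comb, it contributes at most $YN\le\Lambda/L$.
- Other units occur only in Setting A. Their vectors $v_{g,y}$ are independent of the gradient and have covariance at most $I/d'$. Their expected contribution is at most $GYN/d'\le\Lambda/L$.

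The total is $o(\Lambda)$ with probability $1-o(1)$. Lemma 3 gives $\|\Pi_Vw_R-\sigma\xi_{g,x}\|=o(\sigma)$, and Lemma 4 yields

$$S=\Omega(d\,GZ\,2^h).\tag{13}$$

*The moderate phase.* In Setting A, (10) and (13) give

$$S\ge n^{-O(1/\sqrt\rho)}\,\tilde\Omega\big(dd_\lambda\min\{\Lambda,\varepsilon^{-2}\}\big).$$

Next apply Theorem 6 with $\lfloor\Lambda/100\rfloor$ deletions and with $\gamma/2$ in place of $\gamma$. The term $q=\lceil2/\gamma\rceil$ gives $S=\tilde\Omega(d\min\{n,d_\lambda/\varepsilon\})$. These two bounds prove part 2, because

$$\min\{\varepsilon^{-2},\Lambda+\varepsilon^{-1}\}\le\min\{\Lambda,\varepsilon^{-2}\}+\varepsilon^{-1}.$$

*The heavy phase.* In Settings B and C, (10) and (13) give

$$S=\tilde\Omega\big(d\min\{n,\ nY/(\Lambda\varepsilon)^2\}\big).$$

Let $\bar\rho=\min\{\rho,\lambda^{-1/2}\}$ for the original value of $k$. If $\bar\rho\le L^{10}$, use Setting B. Then $Y=\tilde\Omega(\Lambda\bar\rho^2)$.

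Otherwise, lower $k$ to $\lfloor\Lambda\min\{\bar\rho,\sqrt\Lambda\}/L\rfloor$ and use Setting C. Then $Y=\tilde\Omega(\Lambda\min\{\bar\rho^2,\Lambda\})$.

Since $\varepsilon\le1$, both cases give $S=\tilde\Omega(d\min\{n,\bar\rho^2/(\lambda\varepsilon^2)\})$, which is part 3. ∎
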